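\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\s}{\mathbf{s}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Mc}{\mathcal{M}}

\begin{document}
\begin{frontmatter}
\title{Queuing model of reversible delivery along a one-way axon: democracy, criticality and random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Synapses along an axon share a stream of motor-driven vesicles, and a delivered vesicle can be picked up again. Population models predict that such reversible delivery gives every synapse the same supply when nothing degrades. In this paper we determine what happens when vesicles are discrete and do degrade. Motors are inserted periodically, are independently loaded with at most one vesicle, move in one direction at constant speed, and exchange cargo with identical synapses by a monotone, non-cooperative rule. We analyze the steady state as the probability $\eps$ of degradation between consecutive motors tends to zero. We first prove that neighboring synapses at distances of order $1/\eps$ from the soma become independent, with an explicit law and spatial profile. The law is Poisson for mass-action kinetics. We then show that if pickup saturates rapidly enough, any supply at or above the resulting carrying capacity makes the axon critical. For $\ln(1/\eps)\ll k\ll1/\eps$, the content of the $k$-th synapse is asymptotically exponential, with a mean proportional to $(\eps k)^{-1/2}$ and independent of the excess supply. Finally, if saturation is exponentially fast and a well-stocked synapse erases the memory of a motor's load, then the proximal synapses of this critical state are asymptotically distributed as the spacings between the largest eigenvalues of nested Gaussian unitary matrices. Hence, in contrast to irreversible capture, reversible delivery can generate fluctuations as large as the mean at arbitrarily high copy number.
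\end{abstract}
\end{frontmatter}

\section{Introduction}

Many of the resources used by the {\em en passant} synapses of an axon are made in the soma and carried outwards in vesicles by molecular motors. A motor meets the proximal synapses first, which raises the question of how the distal ones obtain their share. Experiments in {\em Drosophila} and {\em C.~elegans} show that delivery is reversible: a captured vesicle can rejoin the moving pool \cite{Wong,Maeder}. Bressloff and Levien \cite{BL} showed that this can produce a uniform distribution of resources, known as synaptic democracy, and the effect persists under exclusion between motors \cite{BK}. These are mean-field analyses, and exact uniformity is obtained when stored vesicles do not degrade.

A mean-field model says nothing about the reliability of an individual synapse. For this reason Bressloff \cite{B21} introduced a discrete model in which each synapse is an infinite server queue. For periodic insertion of vesicles of size $C$, he found that the Fano factor (variance divided by mean) is at most $(C+1)/2$. Counted in vesicles, the noise is thus at most Poissonian. That analysis requires irreversible capture, so that motors act independently. Reversible delivery is treated in \cite{B21} only at the population level, and is solved there only without degradation. The difficulty is that one motor can remove what another has delivered. The moment equations then fail to close, and degradation destroys the product form that classical queuing theory \cite{Kelly} would otherwise supply.

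Our main goal is to find the steady state of a discrete model that has both reversible delivery and degradation. We take motors that are inserted periodically, move one way at constant speed, and carry at most one vesicle. A fraction $\rho_0$ of them leave the soma loaded. The exchange rule is monotone and non-cooperative (assumption (A1) below), and it defines a carrying capacity $q_*$, the loaded fraction that well-stocked synapses can sustain. Let $N_k$ be the content of the $k$-th synapse and $\eps$ the probability that a vesicle degrades between consecutive motors. We prove the following as $\eps\to0$.

\begin{enumerate}
\item[(i)] For $k\sim x/\eps$ with $x>0$, neighboring synapses are independent, with an explicit law depending on $x$ (Theorem~\ref{T1}). One consequence is that, for $\rho_0<q_*$, the ratio of distal to proximal supply is strictly smaller than under irreversible capture with the same fraction of cargo lost at the distal end.
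\item[(ii)] Suppose that pickup saturates (A2) and $\rho_0\ge q_*$. Throughout the range $\ln(1/\eps)\ll k\ll1/\eps$, neighboring synapses are independent and exponentially distributed with mean $\sqrt{q_*(1-q_*)/(2\eps k)}$ (Theorem~\ref{T2}). This critical state requires no tuning of $\rho_0$, and its Fano factors diverge.
\item[(iii)] Suppose further that saturation is exponentially fast and erases the memory of the incoming load (A3). If $\rho_0>q_*$, the first synapse absorbs the excess, and $N_2,N_3,\ldots$ have, after rescaling, the joint law of the spacings between the largest eigenvalues of the corners of a matrix from the Gaussian unitary ensemble (GUE). The exponentially weighted flux past synapse $k$ has Tracy--Widom fluctuations for $1\ll k\ll\eps^{-3/11}$ (Theorem~\ref{T3}).
\end{enumerate}

The model is a series of queues with abandonment or, equivalently, a zero-range-type process with linear loss. Heavy-traffic theory approximates queues with abandonment by reflected Ornstein--Uhlenbeck processes \cite{WG,HZ}. This gives an explicit steady state for one station, but to our knowledge none has been found for a series of stations. For conservative particle systems, macroscopic profiles are well understood \cite{Rez,Bah}, and it is known that an overdriven zero-range process accumulates particles at a boundary site \cite{LMS}. The link between queues and the GUE is due to Baryshnikov \cite{Bar} and Gravner, Tracy and Widom \cite{GTW}, following Glynn and Whitt \cite{GW}, and concerns the transient behavior of queues without loss. Gorin and Shkolnikov \cite{GS} proved that the corresponding eigenvalue spacings become independent exponentials. Petrov and Saenz \cite{PS} made a transient law of this kind stationary by adding specially designed backward jumps. Here ordinary degradation plays that role.

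The proofs of (i) and (ii) adapt the entropy methods of \cite{GPV,Yau}, with position along the axon in the role of time, and use no integrable structure. The key point is that our entropy inequality remains sharp at criticality, where the contents diverge. The proof of (iii) uses strong approximation in the manner of \cite{GW,BM}.

The paper is organized as follows. The model is defined in section 2. In section 3 we construct its steady state and derive a comparison principle and the entropy inequality. In section 4 we use these to treat distal, intermediate and proximal synapses in turn. Limitations and open problems are described in section 5.

\section{Reversible transport model}

\subsection{Population model}

Let $c_1$ and $c_0$ be the concentrations of loaded and empty motors, and $n$ that of synaptic vesicles. For unit synaptic density, a common motor speed $v$ and no diffusion, the steady-state equations of \cite{BL,B21} are
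\begin{equation}\label{pop}
v\frac{dc_0}{dx}=-v\frac{dc_1}{dx}=\kappa_+c_1-\kappa_-nc_0=\gamma n .
\end{equation}
Here $\kappa_\pm$ are the rates of delivery and pickup, and $\gamma$ is the degradation rate. If $\gamma=0$, then the loaded fraction $\rho=c_1/(c_0+c_1)$ is constant and $n=K\rho/(1-\rho)$, with $K=\kappa_+/\kappa_-$. This is the democratic state.

\subsection{Discrete particle model}

Motor $t\in\mathbb Z$ leaves the soma at time $t\Delta_0$ and visits synapses $k=1,2,\ldots$ in order, at constant speed. Nothing upstream depends on what lies downstream, so an axon with $M$ synapses is obtained by ignoring the rest. Let $\phi_k(t)\in\{0,1\}$ be the load of the motor after synapse $k$. The initial loads $\phi_0(t)$ are independent with mean $\rho_0\in(0,1]$.

Let $N_k^-(t)$ and $N_k(t)$ be the contents of synapse $k$ just before and just after the visit, so that
\begin{equation}\label{step}
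N_k(t)=N_k^-(t)+\phi_{k-1}(t)-\phi_k(t).
\end{equation}
Joint laws always refer to the contents seen by one motor. Between visits, each stored vesicle survives independently with probability
\[
\beta=1-\eps=\e^{-\gamma\Delta_0}.
\]

The exchange depends on the pooled number $m=N_k^-+\phi_{k-1}$. An empty motor picks up a vesicle with probability $u(m)$, where $u(0)=0$, and a loaded motor deposits its vesicle with probability $d(m)$. Set $q(0)=0$ and $q(m)=u(m)/(u(m)+d(m))$ for $m\ge1$. An equivalent description is that, with probability $u(m)+d(m)$, the load is redrawn as a Bernoulli variable of mean $q(m)$ with $m$ held fixed. We always assume the following.
\begin{enumerate}
\item[(A1)] For $m\ge1$, $u(m)>0$ is nondecreasing, $d(m)>0$ is nonincreasing, $u(m)+d(m)\le1$, and $q(m)/m$ is nonincreasing.
\end{enumerate}
The last condition excludes cooperative pickup. Define
\[
q_*=\lim_{m\to\infty}q(m),\qquad \sigma^2=q_*(1-q_*),\qquad \theta=1-u(\infty)-d(\infty)\in[0,1).
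\]
The parameter $\theta$ measures how well a motor remembers its load after passing a well-stocked synapse. Some results need one of two saturation conditions, of which the second implies the first.
\begin{enumerate}
\item[(A2)] $q_*<1$ and $m(q_*-q(m))\to0$ as $m\to\infty$.
\item[(A3)] $q_*<1$, $\theta=0$, and $u(m),d(m)$ converge exponentially fast.
\end{enumerate}

Two examples are useful. If the mass-action kinetics of (\ref{pop}) act for a contact time $\tau_0$, then
\begin{equation}\label{MA}
q(m)=\frac{m}{m+K},\qquad u(m)+d(m)=1-\e^{-(\kappa_++\kappa_-m)\tau_0}.
\end{equation}
This satisfies (A1) with $q_*=1$. If instead an empty motor is able to load only with probability $u_0$, we may take
\begin{equation}\label{SP}
d(m)=d_0,\qquad u(m)=u_0(1-\e^{-m/m_0}),\qquad u_0+d_0\le1,
\end{equation}
with positive constants. This satisfies (A1) and (A2), and also (A3) when $u_0+d_0=1$.

From now on $u,d,\rho_0$ are fixed and $\eps$ is sufficiently small. The letters $C,c$ denote positive constants that depend only on $u,d,\rho_0$.

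\subsection{Equilibrium without degradation}

The ratio $b_m=d(m)/u(m)$ is nonincreasing with limit $(1-q_*)/q_*$. Set $g(0)=1$, $g(n)=b_1\cdots b_n$ and $z(r)=r/(1-r)$. The distribution
\begin{equation}\label{nu}
\nu_r(n)\propto z(r)^ng(n),\qquad n\ge0,
\end{equation}
can be normalized exactly when $0\le r<q_*$. It then has exponential tails and a smooth, increasing mean $\mu(r)$.

Take a Bernoulli load of mean $r$ and an independent content with law $\nu_r$. The pooled number $m\ge1$ has probability proportional to $z(r)^m[g(m)+g(m-1)]$, and the conditional mean of the load given $m$ is $q(m)$. The exchange therefore preserves this product law.

We will need the fact that
\begin{equation}\label{chi}
\chi(r)=\mu(r)/r,\quad\chi(0)=b_1,\quad\mbox{is strictly increasing on }[0,q_*).
\end{equation}
Indeed, $1/(1+\chi(r))=\E[q(m)]/\E[m]$ is the mean of $q(m)/m$ under the size-biased law of $m$. These laws form an exponential family in $\ln z(r)$ with full support on $m\ge1$. Since $q(m)/m$ is nonincreasing and not constant, its mean is strictly decreasing in $r$.

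\section{Mapping to a tandem queue with abandonment}

We regard each synapse as a station, a pickup as a completed service, and a degradation event as a customer abandoning the queue. The stream of loads $\phi_k=(\phi_k(t))_{t\in\mathbb Z}$ is the output of station $k$ and the input of station $k+1$.

\subsection{Steady state and comparison principle}

Let $U_k(t)$ be independent uniform variables on $[0,1]$, and let $\xi_{k,i}(t)$ be independent Bernoulli variables of mean $\beta$. We realize the dynamics as
\begin{equation}\label{graph}
N_k^-(t)=\sum_{i=1}^{N_k(t-1)}\xi_{k,i}(t),\qquad
\phi_k(t)=\mathbf 1\{U_k(t)\le Q(\phi_{k-1}(t),N_k^-(t))\},
\end{equation}
where $Q(0,n)=u(n)$ and $Q(1,n)=1-d(n+1)$. By (A1), $Q$ is nondecreasing in both arguments, and hence so is $\phi_k$. The same holds for $N_k$, because raising either argument raises the pooled number by one and $\phi_k$ by at most one. The dynamics thus preserves order.

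Start from an empty axon at time $-t_0$ and let $t_0\to\infty$. All variables increase to a stationary process. Its total content is stochastically dominated by a sum of independent Bernoulli variables with means $1,\beta,\beta^2,\ldots$, so all moments are finite. For two ordered copies with the same input, the mean difference in total content contracts at each step by a factor of at most $\beta$. Comparison with the empty state therefore shows that the steady state is unique and attracting on any finite axon.

We work in this steady state and write $\rho_k=\av{\phi_k}$. Averaging (\ref{step}) gives
\begin{equation}\label{bal}
\rho_{k-1}-\rho_k=\eps\av{N_k}.
\end{equation}
Suppose that two systems can be coupled so that $\phi_j\le\phi'_{j'}$ at all times. Using the same randomness downstream gives $N_{j+i}\le N'_{j'+i}$ and $\phi_{j+i}\le\phi'_{j'+i}$ for all $i\ge1$. By (\ref{bal}),
\begin{equation}\label{comp}
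(\rho'_{j'+k}-\rho_{j+k})+\eps\sum_{i=1}^k\av{N'_{j'+i}-N_{j+i}}=\rho'_{j'}-\rho_j,
\end{equation}
and every term is nonnegative. We apply this comparison principle in two cases, writing $\preceq$ for stochastic order.

If $\rho_0<q_*$, compare with the system without degradation in the stationary state $\nu_{\rho_0}^{\otimes}$, in which the synapses are independent with law $\nu_{\rho_0}$. In that system, section 2.3 and induction on $t$ show that the loads leaving the first synapse are independent with mean $\rho_0$, and independent of its current content. (This is Burke's property \cite{Kelly}.) Degradation only lowers contents and loads, so
\begin{equation}\label{dom}
(N_k)_{k\ge1}\preceq\nu_{\rho_0}^{\otimes},\qquad\phi_1\preceq\phi_0 .
\end{equation}
If $\rho_0\ge q_*$, replace $Q(a,n)$ by the larger quantity $Q(a,\infty)$. The loads of different motors then evolve as independent two-state Markov chains. Hence
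\begin{equation}\label{over}
\phi_j\preceq\mbox{an independent Bernoulli stream of mean }\bar\rho_j=q_*+\theta^j(\rho_0-q_*).
\end{equation}
Since $\bar\rho_1\le\rho_0$, we again have $\phi_1\preceq\phi_0$. In both cases, therefore,
\begin{equation}\label{mono}
(N_{k+1},N_{k+2},\ldots)\preceq(N_k,N_{k+1},\ldots).
\end{equation}
In particular, $\av{N_k}$ is nonincreasing and $\rho_k$ is convex in $k$.

\subsection{Entropy inequality}

In this subsection either $\rho_0<q_*$ or $\rho_0=q_*<1$. Fix $l\ge1$ and follow one motor past the first $l$ synapses. For $0\le j\le l$, let $P_j$ be the law of
\[
(a;n_1,\ldots,n_l)=(\phi_j;N_1,\ldots,N_j,N^-_{j+1},\ldots,N^-_l).
\]
Let $R_j$ be the Markov operator that fixes $m=a+n_j$ and the other $n_i$, and redraws $a$ with mean $q(m)$. We measure the lack of equilibrium at synapse $j$ by the relative entropy
\[
I_j=\mathrm{KL}(P_{j-1}\,\|\,P_{j-1}R_j).
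\]
The law $P_j$ is obtained from $P_{j-1}$ by applying $R_j$ with probability $u(m)+d(m)\ge u(1)$. (Nothing happens when $m=0$.) By Pinsker's inequality,
\[
\|P_j-P_{j-1}\|_1\le\|P_{j-1}R_j-P_{j-1}\|_1\le\sqrt{2I_j}.
\]
Since $R_j$ is a contraction, it follows that
\begin{equation}\label{TV}
\|P_kR_{k+i}-P_k\|_1\le2\sum_{j=1}^i\sqrt{2I_{k+j}},\qquad k+i\le l .
\end{equation}

To bound the $I_j$, let $g(\mathbf n)=\prod_jg(n_j)$ and define
\[
\Hc(P)=\sum P\ln\frac{P}{g(\mathbf n)},
\]
both for laws of $(a;\mathbf n)$ and for laws of $\mathbf n$ alone. All the values used below are finite. The Shannon entropies are finite because the means are. If $q_*<1$, then $|\ln g(n)|\le Cn$. If $\rho_0<q_*$, then $n\ln b_1-\ln g(n)$ is nonnegative, nondecreasing and $\nu_{\rho_0}$-integrable, and (\ref{dom}) applies.

By the chain rule, $\Hc(P_{j-1})$ is the sum of $I_j$ and a term depending only on the law of the variables fixed by $R_j$. The exchange leaves the latter term unchanged. By convexity of relative entropy, it multiplies the former by at most $1-u(1)$. Summing over $j$ gives
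\[
u(1)\sum_{j=1}^lI_j\le\Hc(P_0)-\Hc(P_l).
\]
Set $h(r)=r\ln r+(1-r)\ln(1-r)$, so that $h'(r)=\ln z(r)$. Let $P$ and $P^-$ be the laws of $\mathbf N=(N_j)_{j\le l}$ and $\mathbf N^-=(N_j^-)_{j\le l}$. The initial load is independent of $\mathbf N^-$, and Shannon entropy is subadditive. Therefore
\begin{equation}\label{e1}
u(1)\sum_{j=1}^lI_j\le h(\rho_0)-h(\rho_l)+\Hc(P^-)-\Hc(P).
\end{equation}

It remains to estimate the effect of degradation. By stationarity $P^-=PT$, where $T$ is binomial thinning. Choose any $z_1,\ldots,z_l\in(0,z(\rho_0)]$ and set $w(\mathbf n)=\prod_jz_j^{n_j}g(n_j)$. The log-sum inequality gives
\[
\sum P^-\ln\frac{P^-}{wT}\le\sum P\ln\frac Pw,
\]
whether or not $w$ is summable. Together with (\ref{bal}), this yields
\begin{equation}\label{e2}
\Hc(P^-)-\Hc(P)\le-\sum_{j=1}^l(\rho_{j-1}-\rho_j)\ln z_j+\E\ln\frac{wT}{w}(\mathbf N^-).
\end{equation}
The ratio $wT/w$ is a product over synapses. Since $b_m$ is nonincreasing, each factor satisfies
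\begin{align*}
\sum_{i\ge0}\binom{n+i}{i}\beta^n(\eps z)^ib_{n+1}\cdots b_{n+i}
&\le\frac{\beta^n}{(1-\eps zb_{n+1})^{n+1}}\\
&\le\exp\left[\eps F(z,n)+C\eps^2(n+1)\right],
\end{align*}
where
\[
F(z,n)=z(n+1)b_{n+1}-n .
\]
Combining this with (\ref{e1}), (\ref{e2}) and (\ref{bal}), we obtain the entropy inequality
\begin{multline}\label{EI}
u(1)\sum_{j=1}^lI_j+h(\rho_l)-h(\rho_0)+\sum_{j=1}^l(\rho_{j-1}-\rho_j)\ln z_j\\
\le\eps\sum_{j=1}^l\E F(z_j,N_j^-)+C\eps(\rho_0-\rho_l+\eps l).
\end{multline}

\section{Calculation of the steady-state distribution}

Convergence of an infinite sequence of contents will mean convergence of its finite-dimensional distributions. Since $\E|N_k(t-1)-N_k^-(t)|=\eps\av{N_k}$, the limit laws in sections 4.1 and 4.2 are the same for $N$ and $N^-$.

\subsection{Distal synapses: local equilibrium and spatial profile}

We assume only (A1), and begin with the case $\rho_0<q_*$. By (\ref{dom}), all powers of the contents are uniformly integrable and $\rho_{k-1}-\rho_k\le C\eps$.

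Fix $X>0$ and let $l=\lfloor X/\eps\rfloor$. By the mean value theorem we can choose $z_j\in[z(\rho_j),z(\rho_{j-1})]$ such that
\[
h(\rho_{j-1})-h(\rho_j)=(\rho_{j-1}-\rho_j)\ln z_j .
\]
The numbers $G_j=\E F(z_j,N_j^-)$ are uniformly bounded, and (\ref{EI}) becomes
\begin{equation}\label{EI1}
0\le u(1)\sum_{j=1}^lI_j\le\eps\sum_{j=1}^lG_j+O(\eps)=O(1).
\end{equation}
Call $k$ {\em regular} if $k+l^{1/4}\le l$ and $\sum_{1\le i\le l^{1/4}}I_{k+i}\le l^{-1/2}$. By (\ref{EI1}), all but $O(l^{3/4})$ of the indices $k<l$ are regular.

Take any sequence of regular indices as $\eps\to0$. Along a subsequence, $\rho_k\to\rho$ and $(\phi_k;N^-_{k+1},N^-_{k+2},\ldots)$ converges in law to some $(a;n_1,n_2,\ldots)$. By (\ref{TV}), the limit is invariant under the redraw at every synapse. The redraws connect all configurations of $(a;n_1,\ldots,n_i)$ with the same total. The probability of such a configuration is therefore $\prod_jg(n_j)$ times a function of the total, and so it is symmetric in the $n_j$.

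By de Finetti's theorem, given their limiting empirical law $\hat\nu$, the $n_j$ are independent with law $\hat\nu$ and independent of $a$. Let $r=\P[a=1\,|\,\hat\nu]$, so that $\E r=\rho$. A redraw does not change $\hat\nu$, so it also preserves the conditional law. This means that
\[
(1-r)\hat\nu(m)=r\,b_m\hat\nu(m-1),\qquad m\ge1 .
\]
Hence $r<q_*$ and $\hat\nu=\nu_r$ almost surely.

We next show that $r$ is not random at most indices. Equation (\ref{nu}) gives $\sum_n\nu_r(n)(n+1)b_{n+1}=(1-r)\chi(r)$, and therefore
\begin{equation}\label{cov}
G_{k+1}\to\E\left[z(\rho)(1-r)\chi(r)-r\chi(r)\right]=-\frac{\mathrm{Cov}(r,\chi(r))}{1-\rho}.
\end{equation}
By (\ref{chi}) this limit is nonpositive, and it vanishes only if $r=\rho$ almost surely. The sequence of regular indices was arbitrary, so $\eps\sum_j\max(G_j,0)\to0$. Equation (\ref{EI1}) then implies that $\eps\sum_j|G_j|\to0$. After discarding a further $o(l)$ indices, we have $G_{k+1}\to0$ uniformly on the regular indices that remain. Along these, the limit law is $\nu_\rho^\otimes$.

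Any $k$ with $\eps k\to x\in(0,X)$ lies between two of the remaining indices, each within $o(l)$ of $k$. By (\ref{mono}), the contents near $k$ also converge to $\nu_\rho^\otimes$ whenever $\rho_k\to\rho$. In particular, $\av{N_k}-\mu(\rho_k)\to0$. By (\ref{bal}) and bounded convergence, every subsequential limit of the functions $x\mapsto\rho_{\lfloor x/\eps\rfloor}$ solves $\rho'=-\mu(\rho)$ with $\rho(0)=\rho_0$. The unique solution is given by
\begin{equation}\label{prof}
\int_{\rho(x)}^{\min(\rho_0,q_*)}\frac{dr}{\mu(r)}=x .
\end{equation}
If $\eps k\to0$, then (\ref{dom}) and (\ref{mono}) place any limit law between $\nu_{\rho(x)}^\otimes$ and $\nu_{\rho_0}^\otimes$ for every $x>0$. It is therefore $\nu_{\rho_0}^\otimes$.

Now let $\rho_0\ge q_*$, and compare with a system having $\rho_0'<q_*$. For fixed $j$, equations (\ref{comp}) and (\ref{over}) give
\[
\rho'_k\le\rho_k\le\rho'_{k-j}+\bar\rho_j-\rho'_0 .
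\]
Let $\eps\to0$ with $\eps k\to x>0$, and then let $j\to\infty$ and $\rho_0'\uparrow q_*$. This shows that $\rho_k\to\rho(x)$, with $\rho(x)$ again given by (\ref{prof}). Convexity of $\rho_k$ implies $\av{N_k}\to-d\rho/dx=\mu(\rho(x))$. Finally, $N_{k+i}\ge N'_{k+i}$ in the coupling, and the limiting mean difference vanishes as $\rho_0'\uparrow q_*$. The local law therefore carries over, and we have proved the following.

\begin{theorem}\label{T1}
Assume (A1), let $\rho_0\in(0,1]$, and define $\rho(x)$ by (\ref{prof}). If $\eps\to0$ and $\eps k\to x\in(0,\infty)$, then
\[
\rho_k\to\rho(x),\qquad\av{N_k}\to\mu(\rho(x)),
\]
and $N_k,N_{k+1},\ldots$ converge in law to independent variables with distribution $\nu_{\rho(x)}$. If $\rho_0<q_*$, then this also holds for $x=0$, and all moments converge.
\end{theorem}

For the mass-action rule (\ref{MA}), $\nu_r$ is Poisson with mean $Kr/(1-r)$, and the profile satisfies
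\[
\ln(\rho_0/\rho(x))-\rho_0+\rho(x)=Kx .
\]
Thus, for $\rho_0<1$, the democratic state of section 2.1 holds on the first $o(1/\eps)$ synapses, with Fano factor tending to one.

Theorem~\ref{T1} also shows what democracy costs. Let $\rho_0<q_*$ and consider $M\sim x/\eps$ synapses with $x>0$. A fraction $\rho_M/\rho_0$ of the cargo is lost at the distal end. By (\ref{chi}),
\begin{equation}\label{waste}
\lim_{\eps\to0}\frac{\av{N_M}}{\av{N_1}}=\frac{\chi(\rho(x))}{\chi(\rho_0)}\,\frac{\rho(x)}{\rho_0}<\lim_{\eps\to0}\frac{\rho_M}{\rho_0}.
\end{equation}
For irreversible capture ($u=0$ and constant $d$) one has instead $\av{N_M}/\av{N_1}=\rho_{M-1}/\rho_0\ge\rho_M/\rho_0$. At equal loss, reversible delivery gives the less uniform steady state.

\subsection{Intermediate synapses: the critical state}

We now assume (A1) and (A2), and first take $\rho_0=q_*$. Define the deficit
\[
\delta_k=q_*-\rho_k=\eps\sum_{j=1}^k\av{N_j}.
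\]
We will obtain matching upper and lower bounds on $\delta_k$. The local law will then follow from the case of equality in the lower bound.

\paragraph{Upper bound} Choose $z_j=z(q_*)$ in (\ref{EI}). The function
\[
F(z(q_*),n)=1+\frac{(n+1)[q_*-q(n+1)]}{(1-q_*)q(n+1)}
\]
is bounded, by (A2). The terms following $u(1)\sum_jI_j$ on the left of (\ref{EI}) add up to
\[
h(\rho_l)-h(q_*)+h'(q_*)\delta_l .
\]
This is at least $2\delta_l^2$, and it is asymptotic to $\delta_l^2/(2\sigma^2)$ as $\delta_l\to0$. Hence, for every $l\ge1$,
\begin{equation}\label{crude}
\delta_l^2+\sum_{j=1}^lI_j\le C\eps l .
\end{equation}

To find the sharp constant, note that for any sequence of random variables $m\ge0$,
\begin{equation}\label{small}
\E[q_*-q(m)]\to0\quad\mbox{implies}\quad\E[m(q_*-q(m))]\to0 .
\end{equation}
This follows from (A2) on splitting at a large fixed value of $m$. Let $\eps l\to0$. The mean load under $P_{j-1}R_j$ is $\E q(N_j^-+\phi_{j-1})$, so
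\[
\E[q_*-q(N_j^-+1)]\le\delta_{j-1}+\sqrt{2I_j}\to0
\]
uniformly in $j\le l$. Thus $\E F(z(q_*),N_j^-)\to1$ uniformly, and (\ref{EI}) gives
\begin{equation}\label{up}
\delta_l^2\le2\sigma^2\eps l\,(1+o(1)).
\end{equation}

\paragraph{Local structure} Let $l\to\infty$ with $\eta=\sqrt{\eps l}\to0$. Now call $k$ regular if $k+l^{1/4}\le l$ and $\sum_{1\le i\le l^{1/4}}I_{k+i}\le\eta^2l^{-1/2}$. By (\ref{crude}), all but $o(l)$ indices are regular.

Take a sequence of regular indices with $k/l$ bounded away from zero. Then $\av{N_k}\le\delta_k/(\eps k)=O(1/\eta)$. Along a subsequence,
\[
(\eta N^-_{k+i})_{i\ge1}\to(X_i)_{i\ge1}\ \mbox{ in law},\qquad\frac{\delta_k}{\sigma^2\eta}\to\alpha\in[0,\infty),
\]
with $\E X_i<\infty$. For a finitely supported vector $\s=(s_i)$ with $s_i\ge0$, define
\[
L(\s)=\E\,\e^{-\sum_is_iX_i},\qquad
\Lambda_\eps(\s)=\frac1{\sigma^2\eta}\E_{P_k}\left[(q_*-a)\,\e^{-\eta\sum_is_in_{k+i}}\right].
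\]

Fix $i$. By (\ref{TV}), $\|P_kR_{k+i}-P_k\|_1=o(\eta)$, so we may compute $\Lambda_\eps$ under $P_kR_{k+i}$ with an error $o(1)$. Condition on $m=a+n_{k+i}$ and on the other contents. With $y=\eta s_i$, we have
\begin{equation}\label{cond}
\E\left[(q_*-a)\e^{-y(m-a)}\,\big|\,m\right]
=\e^{-ym}\left[q_*-q(m)-(1-q_*)q(m)(\e^y-1)\right].
\end{equation}
The right-hand side equals
\[
q_*-q(m)-\sigma^2y\,\e^{-ym}+O\big(y^2+y(m+1)[q_*-q(m)]\big).
\]
Since $\E[q_*-q(m)]=\delta_k+o(\eta)\to0$, the error term has mean $o(\eta)$ by (\ref{small}).

Let $\s^{(i)}$ denote $\s$ with $s_i$ replaced by zero. We have shown that $\Lambda_\eps(\s)-\Lambda_\eps(\s^{(i)})\to-s_iL(\s)$. By induction on the support, $\Lambda_\eps$ has a limit $\Lambda$, and
\begin{equation}\label{rec}
\Lambda(0)=\alpha,\qquad\Lambda(\s)=\Lambda(\s^{(i)})-s_iL(\s)\ \mbox{ for every }i,\qquad\Lambda\ge0 .
\end{equation}
The last inequality follows from (\ref{cond}) by choosing $i$ outside the support of $\s$.

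Write $L_i(s)=\E\e^{-sX_i}$ and $L_{ij}(s,s')=\E\e^{-sX_i-s'X_j}$ for $i\ne j$. Removing two coordinates in (\ref{rec}) in the two possible orders gives
\[
(s-s')L_{ij}(s,s')=sL_i(s)-s'L_j(s').
\]
It follows that $\psi(s)=sL_i(s)$ does not depend on $i$, and that $L_{ij}(s,s)=\psi'(s)$. Moreover, $\Lambda\ge0$ implies $\psi\le\alpha$, so $\alpha>0$.

The infinitely many bounded variables $\e^{-sX_i}$ have the common pairwise covariance $\psi'(s)-\psi(s)^2/s^2$. This must be nonnegative, since otherwise a long sum of them would have negative variance. Equivalently,
\[
\omega(s)=\frac1{\psi(s)}-\frac1s
\]
is nonincreasing. Since $\omega(0+)=\E X_1$ and $\omega(\infty)\ge1/\alpha$, we conclude that
\begin{equation}\label{key}
\alpha\,\E X_1\ge1 .
\end{equation}

Suppose that equality holds in (\ref{key}). Then $\omega\equiv1/\alpha$ and $L_i(s)=\alpha/(\alpha+s)$. If $\s$ has two distinct positive coordinates, then two of the equations (\ref{rec}) determine $L(\s)$ and $\Lambda(\s)$ from vectors of smaller support. Continuity of $L$ covers the case of equal coordinates. The functions $L(\s)=\prod_i\alpha/(\alpha+s_i)$ and $\Lambda=\alpha L$ satisfy (\ref{rec}), so they are the solution. Equality in (\ref{key}) thus forces the $X_i$ to be independent exponentials of mean $1/\alpha$.

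\paragraph{Lower bound and conclusion} By Fatou's lemma and (\ref{key}),
\[
\delta_k\av{N_{k+1}}\ge\sigma^2-o(1)
\]
uniformly over regular $k\ge\zeta l$, for any fixed $\zeta>0$. Letting $\zeta$ be arbitrarily small, we find
\[
\delta_l^2\ge2\eps\sum_{k<l}\delta_k\av{N_{k+1}}\ge2\sigma^2\eps l\,(1-o(1)).
\]
Together with (\ref{up}), this proves that $\delta_l\sim\sigma\sqrt{2\eps l}$ whenever $l\to\infty$ and $\eps l\to0$.

Since $\av{N_k}$ is nonincreasing, it lies between its averages over the ranges $(k,(1+\zeta)k]$ and $((1-\zeta)k,k]$. Evaluating these averages from $\delta$ and letting $\zeta\to0$ gives $\av{N_k}\sim\sigma/\sqrt{2\eps k}$. Consequently $\delta_k\av{N_{k+1}}\to\sigma^2$, and Fatou's lemma shows that equality does hold in (\ref{key}). This gives the exponential law at regular indices. For arbitrary $k$, take $l=2k$ and apply (\ref{mono}) to regular indices $k(1+o(1))$ on either side of $k$.

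Finally, let $\rho_0>q_*$. The contents are bounded below by those of the system with $\rho_0=q_*$. For an upper bound, choose $j=O(\ln(1/\eps))$ such that $\bar\rho_j-q_*\le\eps$ in (\ref{over}), with $j=1$ if $\theta=0$. By (\ref{comp}), the contents beyond synapse $j$ are bounded above by those of the critical system shifted by $j$, plus an excess of total mean at most one. Both bounds have the same limit when $k/j\to\infty$. We have proved the following.

\begin{theorem}\label{T2}
Assume (A1), (A2) and $\rho_0\ge q_*$. Let $\eps\to0$, $\eps k\to0$ and $k/\ln(1/\eps)\to\infty$. Then
\begin{equation}
\av{N_k}\sim\sqrt{\frac{q_*(1-q_*)}{2\eps k}},
\end{equation}
and $N_k/\av{N_k},N_{k+1}/\av{N_k},\ldots$ converge in law to independent exponential variables of mean one. If $\rho_0=q_*$ or $\theta=0$, then the condition $k/\ln(1/\eps)\to\infty$ can be replaced by $k\to\infty$.
\end{theorem}

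By Fatou's lemma, the Fano factor $\Sigma_k=\mathrm{Var}[N_k]/\av{N_k}$ satisfies
\[
\Sigma_k\ge(1-o(1))\av{N_k}\to\infty
\]
throughout this range. To leading order, raising $\rho_0$ above $q_*$ changes neither the mean nor the distribution.

\subsection{Proximal synapses: random matrix statistics}

We now assume (A1) and (A3), so that
\begin{equation}\label{Qexp}
0\le q_*-Q(a,n)\le C\e^{-cn}.
\end{equation}
Consider an infinite Hermitian matrix whose entries on and above the diagonal are independent centered Gaussians of unit variance, real on the diagonal and circularly symmetric complex above it. Let $\lambda_k$ be the largest eigenvalue of its upper left $k\times k$ corner. We use three published results.
\begin{enumerate}
\item[(a)] For independent standard Brownian motions $B_j$, the sequence
\begin{equation}\label{LPP}
Y_k=\sup_{0=t_0\le t_1\le\cdots\le t_k=1}\sum_{j=1}^k[B_j(t_j)-B_j(t_{j-1})],\qquad k\ge1,
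\end{equation}
has the same joint law as $(\lambda_k)_{k\ge1}$ \cite[Theorem 0.7]{Bar}.
\item[(b)] The variable $k^{1/6}(\lambda_k-2\sqrt k)$ converges in law to the GUE Tracy--Widom distribution \cite{TW}.
\item[(c)] A sequence of bounded, centered, independent and identically distributed variables can be coupled to independent centered Gaussians of the same variance so that the difference $e_n$ of the partial sums satisfies $\P[\max_{i\le n}|e_i|>C\ln n+y]\le C\e^{-cy}$ for all $n\ge1$ and $y>0$ \cite{KMT}.
\end{enumerate}

Set $S_k(t)=\mathbf 1\{U_k(t)\le q_*\}$, so that $\phi_k\le S_k$. We first study an idealized system in which $\phi_1=S_1$. This is the system with $\rho_0=q_*$, with its synapses relabeled $2,3,\ldots$.

The idea is to absorb the mean effect of degradation into an exponential weight. For $t\le0$, define
\begin{align*}
Z_k(t)&=\sum_{\tau\le t}\beta^{|\tau|}[q_*-\phi_k(\tau)],\qquad
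W_k(t)=\sum_{\tau\le t}\beta^{|\tau|}[q_*-S_k(\tau)],\\
\Mc_k(t)&=\sum_{\tau\le t}\beta^{|\tau|}[N_k^-(\tau)-\beta N_k(\tau-1)].
\end{align*}
All three vanish at $t=-\infty$, and $Z_1=W_1$. Multiplying (\ref{step}) by $\beta^{|t|}$ and summing gives, for $k\ge2$,
\begin{equation}\label{NZ}
\beta^{|t|}N_k(t)=Z_k(t)-Z_{k-1}(t)+\Mc_k(t).
\end{equation}
Write $\|\cdot\|$ for the supremum over $t\le0$. The process $\Mc_k$ is a martingale, and Doob's inequality gives
\begin{equation}\label{Doob}
\E\|\Mc_k\|^2\le\frac{4\eps\beta}{1-\beta^2}\av{N_k}\le4\av{N_k}.
\end{equation}

Introduce the reflection map
\[
\Gamma(f,w)(t)=\sup_{-\infty\le\tau\le t}[f(\tau)+w(t)-w(\tau)].
\]
The process $Z_k-W_k$ is nondecreasing, and $Z_k\ge Z_{k-1}-\|\Mc_k\|$ by (\ref{NZ}). Hence
\[
Z_k\ge\Gamma(Z_{k-1},W_k)-\|\Mc_k\| .
\]
For the opposite bound, fix a threshold $n_0$ and let
\[
E_k=\sum_{\tau\le0}\beta^{|\tau|}[S_k(\tau)-\phi_k(\tau)]\mathbf 1\{N_k^-(\tau)>n_0\}.
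\]
By (\ref{Qexp}) and Minkowski's inequality, $(\E E_k^2)^{1/2}\le C\eps^{-1}\e^{-cn_0/2}$. We can therefore choose $n_0=O(\ln(1/\eps))$ so that $\E E_k^2\le1$.

Given $t$, let $\tau\le t$ be the last time at which $N_k^-(\tau)\le n_0$, with $\tau=-\infty$ if there is none. Then
\begin{align*}
Z_k(\tau)&\le Z_{k-1}(\tau)+n_0+1+\|\Mc_k\|,\\
Z_k(t)-Z_k(\tau)&\le W_k(t)-W_k(\tau)+E_k .
\end{align*}
Combining the two directions,
\begin{equation}\label{Sk}
\|Z_k-\Gamma(Z_{k-1},W_k)\|\le n_0+1+E_k+\|\Mc_k\| .
\end{equation}

Next apply (c) to the sequence $q_*-S_k(0),q_*-S_k(-1),\ldots$, independently for each $k$. Summation by parts gives
\[
\sup_n\Big|\sum_{i=0}^{n-1}\beta^i(e_{i+1}-e_i)\Big|\le\eps\sum_{i\ge1}\beta^{i-1}\max_{j\le i}|e_j|,
\]
and the right-hand side has $L^2$ norm $O(\ln(1/\eps))$. The Gaussian counterpart of $W_k(t)$ has independent increments and variance $\sigma_\eps^2\beta^{2|t|}$, where
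\[
\sigma_\eps=\frac{\sigma}{\sqrt{1-\beta^2}}\sim\frac{\sigma}{\sqrt{2\eps}} .
\]
It can thus be written as $\widetilde W_k(t)=\sigma_\eps B_k(\beta^{2|t|})$, for independent Brownian motions $B_k$ on $[0,1]$, and $\|W_k-\widetilde W_k\|$ has $L^2$ norm $O(\ln(1/\eps))$. In this way degradation maps the infinite past of the steady state onto a finite interval of Brownian time.

Define $\widetilde Z_1=\widetilde W_1$ and $\widetilde Z_k=\Gamma(\widetilde Z_{k-1},\widetilde W_k)$. Then $\widetilde Z_k(0)/\sigma_\eps$ is the supremum (\ref{LPP}) restricted to the grid $\{0\}\cup\{\beta^{2i}:i\ge0\}$, whose mesh is at most $2\eps$. Rounding the $t_j$ down to the grid changes the sum in (\ref{LPP}) by at most twice the sum of the moduli of continuity of $B_1,\ldots,B_k$ at scale $2\eps$. Each modulus has $L^2$ norm $O(\sqrt{\eps\ln(1/\eps)})$.

The map $\Gamma$ is Lipschitz with constant one in $f$ and two in $w$, so the errors at successive synapses add. Equations (\ref{Doob}) and (\ref{Sk}) therefore give
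\begin{equation}\label{L2}
\Big(\E\max_{j\le k}|Z_j(0)-\sigma_\eps Y_j|^2\Big)^{1/2}\le Ck\ln(1/\eps)+2\sum_{j=2}^k\sqrt{\av{N_j}} .
\end{equation}
By (\ref{crude}), $\sum_{j=2}^k\av{N_j}\le C\sqrt{k/\eps}$. The Cauchy--Schwarz inequality then bounds the last term of (\ref{L2}) by $Ck^{3/4}\eps^{-1/4}$. By (\ref{NZ}),
\[
\sum_{i=2}^jN_i(0)=Z_j(0)-Z_1(0)+\sum_{i=2}^j\Mc_i(0),
\]
so a bound of the same form holds for the difference between these partial sums and $\sigma_\eps(Y_j-Y_1)$.

It remains to restore the first synapse when $\rho_0>q_*$. Summing (\ref{step}) as before gives
\[
N_1(0)\ge\sum_{\tau\le0}\beta^{|\tau|}[\phi_0(\tau)-S_1(\tau)]+\Mc_1(0).
\]
The right-hand side has mean $(\rho_0-q_*)/\eps$. Its variance is $O(1/\eps)$, by (\ref{Doob}) and $\av{N_1}\le1/\eps$. Chebyshev's inequality shows that $N_1\ge(\rho_0-q_*)/(2\eps)$ except with probability $O(\eps)$. Since $N_1^-\ge N_1-1$, equation (\ref{Qexp}) implies $q_*-\rho_1=O(\eps)$.

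The actual system lies below the idealized one. By (\ref{comp}), their total contents beyond the first synapse differ by $O(1)$ in mean, and so does each $Z_j(0)$. These errors are absorbed by the term $Ck\ln(1/\eps)$.

To state the result, introduce the exponentially weighted flux
\[
\mathcal J_k=\sum_{t\le0}\beta^{|t|}\phi_k(t)=\frac{q_*}{\eps}-Z_k(0).
\]
Given the stream $\phi_k$, this is the expected content of an axon terminal that captures all cargo passing synapse $k$ and degrades it at the rate $\gamma$.

\begin{theorem}\label{T3}
Assume (A1), (A3) and $\rho_0>q_*$. Then $\av{N_1}=(\rho_0-q_*)/\eps+O(1)$. For all sufficiently small $\eps$, the steady state can be coupled to $(\lambda_j)_{j\ge1}$ so that, for every $k\ge2$,
\begin{multline}\label{main}
\E\max_{j\le k}\left\{\Big|\sum_{i=2}^jN_i-\sigma_\eps(\lambda_j-\lambda_1)\Big|
+\Big|\frac{q_*}{\eps}-\mathcal J_j-\sigma_\eps\lambda_j\Big|\right\}\\
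\le C\left(k\ln(1/\eps)+k^{3/4}\eps^{-1/4}\right).
\end{multline}
The bound (\ref{main}) also holds for $\rho_0=q_*$, with $N_i$ and $\mathcal J_j$ replaced by $N_{i-1}$ and $\mathcal J_{j-1}$.
\end{theorem}

We note two consequences for $\rho_0>q_*$. First, for fixed $k$,
\begin{equation}
\frac{\sqrt{2\eps}}{\sigma}(N_2,\ldots,N_k)\to(\lambda_2-\lambda_1,\ldots,\lambda_k-\lambda_{k-1})\quad\mbox{in law}.
\end{equation}
Means and covariances also converge, because the rescaled contents are dominated by those of the idealized system, which converge in $L^2$. For example, (\ref{LPP}) and the reflection principle show that $\lambda_2-\lambda_1$ is distributed as the absolute value of a centered Gaussian of variance two. Hence
\[
\av{N_2}\sim\sigma\sqrt{\frac{2}{\pi\eps}},\qquad\Sigma_2\sim\frac{(\pi-2)\sigma}{\sqrt{2\pi\eps}} .
\]
Second, if $k\to\infty$ and $k\eps^{3/11}\to0$, then the error in (\ref{main}) is $o(\sigma_\eps k^{-1/6})$. It follows from (b) that
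\begin{equation}
k^{1/6}\left(\frac{q_*/\eps-\mathcal J_k}{\sigma_\eps}-2\sqrt k\right)
\end{equation}
converges in law to the GUE Tracy--Widom distribution.

\section{Discussion}

We have determined the small-degradation steady state of a one-way model of reversible axonal transport. Below the carrying capacity, the synapses are in local equilibrium, and democracy extends over $o(1/\eps)$ of them. At or above capacity, saturating pickup produces a critical state with an inverse square-root profile and fluctuations of the order of the mean. Under (A3), the joint law of this state near the soma is given by the GUE. Several questions remain.

\subsection*{Synaptic variability}
The molecular sources of synaptic variability are a long-standing concern \cite{Rib}. With irreversible capture and a fixed vesicle size, relative fluctuations vanish at high copy number \cite{B21}. Theorem~\ref{T2} shows that they need not vanish when delivery is reversible, even among identical synapses.

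The mean profile alone does not reveal this. For the mass-action rule (\ref{MA}) with $\rho_0=1$, equation (\ref{prof}) gives $\mu(\rho(x))\sim\sqrt{K/(2x)}$ as $x\to0$. This is the same power law as for the saturating rule (\ref{SP}), yet the local law at each $x>0$ is Poisson. Measuring the distribution of contents could therefore distinguish pickup mechanisms that have similar means.

\subsection*{Range of the random matrix description}
Theorem~\ref{T3} requires $\theta=0$. For $\theta>0$ and $\rho_0>q_*$, we have not determined the law of the first $O(\ln(1/\eps))$ synapses. We also do not expect the exponent $3/11$ to be optimal. The Tracy--Widom scale is $\eps^{-1/2}k^{-1/6}$, whereas the accumulated degradation noise should have size $(k/\eps)^{1/4}$. Equating the two suggests a crossover to Gaussian fluctuations at $k\approx\eps^{-3/5}$. This is a conjecture.

\subsection*{Bidirectional transport}
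Real motors pause and reverse, and some vesicles circulate repeatedly through the axon \cite{Wong}. Our proofs use the fact that each motor visits the synapses once and in order, and the comparison (\ref{waste}) is specific to that geometry. It would be interesting to determine whether a sharp entropy inequality, and with it the critical state, persists for the drift-diffusion dynamics of \cite{B21} and on branched axons.

\end{document}
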